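# Non-convex hedging under model uncertainty: a convex reduction, sharp rates and a radius-free hedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hedging with bounded positions at $T$ dates, under model uncertainty and the non-convex loss of prospect theory, which grows like $|x|^\alpha$ with $0<\alpha<1$. For path-dependent claims and arbitrary sets of diffusive models, we show that this problem is equivalent to an explicit convex one, up to constant factors and a discretization term. For Wasserstein balls of radius $\varepsilon$ around Gaussian price increments, we determine the order of the optimal loss jointly in $T$ and $\varepsilon$. Without ambiguity it is $T^{-1/2}$, against $T^{-\alpha/2}$ for Delta hedging. For balls of order $q\ge2$, Delta hedging has optimal order exactly when $\varepsilon\gtrsim T^{-3/4}$. One explicit hedge, which does not depend on $\varepsilon$, attains the optimal order for all radii at once. Finally, every hedge with expected loss $O(T^{-1/2})$ loses an amount of order one with probability at least of order $T^{-1/2}$.

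## 1. Introduction

Consider a trader who has sold a derivative and rebalances a bounded position $T$ times before maturity. She measures her terminal hedging error by the loss
$$U(x)=(x^+)^\alpha+\mathfrak b\,(x^-)^\alpha,\qquad \alpha\in(0,1),\quad \mathfrak b\ge1,\tag{1.1}$$
motivated by prospect theory, where $\alpha=0.88$ is the classical estimate [19]. Since she does not know the law of the prices, she minimizes the largest expected loss over an ambiguity set.

This problem was posed by Neufeld and Sester [15], with ambiguity described by Wasserstein balls around reference kernels. They proved a dynamic programming principle for non-concave robust control and used it to compute hedges numerically. In their experiments the robust hedge beat Delta hedging during a crisis and lost to it in a calm period. They left open how to improve robust hedges when the reference model is correct.

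Dynamic programming shows that an optimizer exists. It does not say how large the optimal loss is, how a good hedge uses the non-convexity, or when it is better than Delta hedging. The goal of this paper is to answer these questions.

In Theorem 3.1 we reduce the problem to a convex one, in which the trader may revise her capital at dyadic dates and pays a weighted mean absolute error. The ambiguity set need not be dominated, compact or rectangular.

In Theorem 4.2 we determine the order of the value for Wasserstein balls around Gaussian increments. For a call or basket option and balls of order $q\ge2$, the outcome is as follows.

| radius | optimal loss | loss of Delta hedging |
|---|---|---|
| $0\le\varepsilon\le T^{-1}$ | $T^{-1/2}$ | $T^{-\alpha/2}$ |
| $T^{-1}\le\varepsilon\le T^{-3/4}$ | $T^{-1/2}(T\varepsilon)^{2-\alpha}$ | $(\sqrt T\varepsilon)^\alpha$ |
| $T^{-3/4}\le\varepsilon\le T^{-1/2}$ | $(\sqrt T\varepsilon)^\alpha$ | $(\sqrt T\varepsilon)^\alpha$ |

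We also solve the case $q=1$, where the thresholds are different. In both cases a single hedge attains the optimal order for every radius, including zero. In this model, therefore, robustness costs at most a constant factor when the reference law is correct.

The gain over Delta hedging comes from exchanging frequent small errors for rare large ones. Theorem 4.5 shows that every hedge of optimal order must do so.

The paper is organized as follows. Section 2 introduces the setting. Section 3 contains the convex reduction and Section 4 the sharp rates. Section 5 discusses related work. All proofs are in Section 6.

## 2. Setting

We divide the unit time interval into $T$ periods and put $\delta:=T^{-1/2}$. Let $\Omega:=(\mathbb R^d)^T$, with coordinates $\omega_1,\dots,\omega_T$ and canonical filtration $(\mathcal F_t)$. The vector $\omega_t$ is the gain per unit position in period $t$, and $S_t:=S_0+\omega_1+\dots+\omega_t$.

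A claim is a Borel function $F:\Omega\to\mathbb R$. Given a position limit $A>0$, a hedge is a pair $\mathbf a=(d_0,\Delta)$, where $d_0\in\mathbb R$ and $\Delta_t$ is an $\mathcal F_t$-measurable vector with $|\Delta_t|\le A$. Its error is
$$X^{\mathbf a}:=d_0+\sum_{t=0}^{T-1}\Delta_t\cdot\omega_{t+1}-F .$$
For a non-empty set $\mathfrak P$ of probability measures on $\Omega$, we study
$$\mathcal V(A):=\inf_{\mathbf a}\ \sup_{\mathbb P\in\mathfrak P}\mathbb E_{\mathbb P}\big[U(X^{\mathbf a})\big].\tag{2.1}$$

We use the dyadic dates
$$n_j:=\lfloor2^{-j}T\rfloor,\qquad t_j:=T-n_j,\qquad \tau_j:=n_j/T,\qquad r_j:=t_{j+1}-t_j=\lceil n_j/2\rceil .$$
With $\bar J:=\lfloor\log_2T\rfloor$, we have $\tau_{\bar J}=\delta^2$, $t_{\bar J+1}=T$, and $2\tau_j\le\tau_{j-1}\le3\tau_j$ for $1\le j\le\bar J$.

All our hedges are built from one operation.

**Definition 2.1.** Let $\kappa\in(0,1]$, and let $\xi$ and $k>0$ be $\mathcal F_{t_j}$-measurable. To *gamble on $\xi$ with cap $k$ in block $j$* is to set $y_{t_j}:=\xi/\delta$ and, for $t_j\le t<t_{j+1}$, to hold $h_t$ additional units of the first asset, where
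$$h_t:=\kappa\,(1\wedge|y_t|)\,\mathbf 1_{\{|y_t|<k\}},\qquad y_{t+1}:=y_t+h_t\,\omega^1_{t+1}/\delta .$$
This replaces a summand $\xi$ of the hedging error by $G_j:=\delta y_{t_{j+1}}$.

## 3. Reduction to a convex problem

For $K\ge1$, let $\mathcal L_K$ denote the laws of random vectors $Y$ with $\mathbb EY=0$, $\mathbb E|Y|^3\le K$ and $\mathbb E(Y^1)^2\ge1/K$.

**Assumption 3.0.** There are $K\ge1$ and an adapted process $(F_t)$ with $F_T=F$ such that the following holds almost surely, for all $\mathbb P\in\mathfrak P$ and $t<T$.

(i) The conditional law of $\omega_{t+1}/\delta$ given $\mathcal F_t$ is within $2$-Wasserstein distance $K\delta$ of a law in $\mathcal L_K$.

(ii) We have $|F_{t+1}-F_t|\le K(\delta+|\omega_{t+1}|)$ and $\mathbb E_{\mathbb P}[\,|F-F_t|\mid\mathcal F_t]\le K\sqrt{1-t/T}$.

Condition (i) allows bounded drift and volatility uncertainty. It also allows Wasserstein balls of order $q\ge2$ with path-dependent centres and path-dependent radii $O(1/T)$.

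Under (i), condition (ii) holds for every claim that is Lipschitz in the supremum norm of $S$. To see this, let $F_t$ be the payoff of the path stopped at $t$ and apply Doob's inequality. Calls, basket options, Asian options and lookback options are thus covered.

Define
$$\mathcal W(A):=\inf_{\Delta,H}\ \sup_{\mathbb P\in\mathfrak P}\ \sum_{j=0}^{\bar J}\tau_j^{(\alpha-1)/2}\,\mathbb E_{\mathbb P}\Big|H_j+\sum_{t=0}^{T-1}\Delta_t\cdot\omega_{t+1}-F\Big| ,\tag{3.1}$$
where $\Delta$ is adapted with $|\Delta_t|\le A$, and each $H_j$ is real-valued and $\mathcal F_{t_j}$-measurable. This is a convex problem in $(\Delta,H)$.

**Theorem 3.1.** Let Assumption 3.0 hold and let $A'>A$. There is a constant $C$, depending only on $\alpha,\mathfrak b,K,A,A'$, such that
$$\mathcal W(A)\le C\big(\mathcal V(A)+T^{-\alpha/2}\big),\qquad \mathcal V(A')\le C\big(\mathcal W(A)+T^{-\alpha/2}\big).$$

The second inequality is constructive. Given $(\Delta,H)$, one starts with capital $H_0$, follows $\Delta$, and gambles on $H_{j-1}-H_j$ in block $j$. The term $T^{-\alpha/2}$ is the loss from an error the size of one price move. The next section resolves the value below this level, and also allows much larger radii.

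## 4. Sharp rates under Wasserstein ambiguity

Fix $q\in\mathbb N$, and let $\widehat{\mathbb P}$ be the law of independent $\mathcal N(0,\delta^2I_d)$ increments. For $\varepsilon\in[0,\delta]$, let $\mathfrak P_\varepsilon$ consist of all $\mathbb P_0\otimes\dots\otimes\mathbb P_{T-1}$ with Borel kernels satisfying
$$d_{W_q}\big(\mathbb P_t(\omega_1,\dots,\omega_t),\,\mathcal N(0,\delta^2I_d)\big)\le\varepsilon$$
everywhere. The radius thus ranges up to the standard deviation of one price move. Write
$$\mathcal J_\varepsilon(\mathbf a):=\sup_{\mathbb P\in\mathfrak P_\varepsilon}\mathbb E_{\mathbb P}[U(X^{\mathbf a})],\qquad \mathcal V_\varepsilon:=\inf_{\mathbf a}\mathcal J_\varepsilon(\mathbf a).$$

**Assumption 4.1.** We have $F=\Phi(S_T)$, where $\Phi$ is convex, not affine, and $L$-Lipschitz with $L<A$. Moreover, either $\alpha>1/2$, or $\Phi$ is a maximum of finitely many affine functions.

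This assumption is in force throughout the section. The constants $c,C,T_0>0$ depend on $\alpha,\mathfrak b,d,q,A,\Phi,S_0$, but never on $T$ or $\varepsilon$.

### 4.1. A radius-free hedge

Let $Z$ be standard normal in $\mathbb R^d$, and put
$$u(v,x):=\mathbb E\,\Phi(x+\sqrt vZ),\qquad u_t:=u(1-t/T,\cdot),\qquad \pi:=u(1,S_0).$$
The Delta hedge $\mathbf a^{\rm D}$ has $d_0=\pi$ and $\Delta_t=\nabla u_t(S_t)$. Its running error and block errors are
$$N_t:=\pi+\sum_{i<t}\nabla u_i(S_i)\cdot\omega_{i+1}-u_t(S_t),\qquad \xi_j:=N_{t_j}-N_{t_{j-1}} .$$
Let $J$ be the largest $j$ with $n_j\ge\log^2T$. Put $\vartheta:=u_{t_J}(S_{t_J})-\Phi(S_{t_J})$ and $\xi_j^*:=\xi_j+\vartheta\mathbf 1_{\{j=J\}}$.

The hedge $\mathbf a^*$ starts with capital $\pi$ and is the sum of two positions.

1. Before $t_J$ it holds $\nabla u_t(S_t)$. From $t_J$ on it holds the subgradient $\mathsf p$ of $\Phi$ at $S_{t_J}$ of least norm.
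2. In each block $j=1,\dots,J$ it gambles on $\xi_j^*$, with cap
$$k_j:=\sqrt{r_j}\quad\text{if }q=1,\qquad k_j:=\frac{\sqrt{r_j}}{1\vee|\xi_j^*/\delta|}\quad\text{if }q\ge2 .$$

Here $\kappa:=\kappa_0\wedge(A-L)$, with $\kappa_0$ from Lemma 6.1 for $K=2$. The hedge respects the position limit and does not depend on $\varepsilon$.

### 4.2. The order of the value

Define
$$\mathcal R:=T^{-1/2}+\min\{T\varepsilon,(T\varepsilon)^\alpha\}\qquad\text{if }q=1,$$
and
$$\mathcal R:=\begin{cases}T^{-1/2},&0\le\varepsilon\le T^{-1},\\ T^{-1/2}(T\varepsilon)^{2-\alpha},&T^{-1}\le\varepsilon\le T^{-3/4},\\ (\sqrt T\varepsilon)^\alpha,&T^{-3/4}\le\varepsilon\le T^{-1/2},\end{cases}\qquad\text{if }q\ge2 .$$

**Theorem 4.2.** For all $T\ge T_0$ and all $\varepsilon\in[0,T^{-1/2}]$,
$$c\,\mathcal R\le\mathcal V_\varepsilon\le\mathcal J_\varepsilon(\mathbf a^*)\le C\,\mathcal R .$$

**Remark 4.3.** The following heuristic explains the rates for $q\ge2$.

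Delta hedging leaves an error of size $\ell=T^{-1/2}+\sqrt T\varepsilon$. A fair gamble that takes this error to $0$ or to $B>\ell$ reduces its cost from $\ell^\alpha$ to $\ell B^{\alpha-1}$. The position limit forces $B\lesssim1$. Nature can create a drift $T\varepsilon$, which makes the gamble unfair unless $B\lesssim1/(T\varepsilon)$. Gambling therefore stops paying when $\ell\approx1/(T\varepsilon)$, that is, at $\varepsilon\approx T^{-3/4}$.

The best $B$ is about $\delta/\ell$. The cap $k_j$ replaces the unknown $\ell$ by the observed error.

### 4.3. Delta hedging and tail risk

**Proposition 4.4.** For $T\ge T_0$ we have $\mathcal J_\varepsilon(\mathbf a^{\rm D})\ge cT^{-\alpha/2}$. If $q\ge2$, then
$$c\,(T^{-1/2}+\sqrt T\varepsilon)^\alpha\le\mathcal J_\varepsilon(\mathbf a^{\rm D})\le C\,(T^{-1/2}+\sqrt T\varepsilon)^\alpha .$$

Delta hedging is thus suboptimal by a factor of order $T^{(1-\alpha)/2}$ even when its model is correct. For $q\ge2$, the ratio $\mathcal J_\varepsilon(\mathbf a^{\rm D})/\mathcal V_\varepsilon$ stays bounded as $T\to\infty$ if and only if $\liminf T^{3/4}\varepsilon>0$.

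**Theorem 4.5.** For every $K\ge1$ there are $c_K,T_K>0$ such that, for $T\ge T_K$, every hedge with $\mathbb E_{\widehat{\mathbb P}}[U(X^{\mathbf a})]\le KT^{-1/2}$ satisfies
$$\widehat{\mathbb P}\big(X^{\mathbf a}\le-c_K\big)\ge c_K\,T^{-1/2}.$$

This applies to $\mathbf a^*$, and to every optimizer of $\mathcal V_\varepsilon$ as long as $\mathcal R=O(T^{-1/2})$. Such hedges have mean square error at least of order $T^{-1/2}$, whereas that of Delta hedging is $O(T^{-1})$.

## 5. Comparison to existing literature and our contributions

Existence and dynamic programming for non-concave robust problems are established in [4, 14, 15, 16]. The dependence of the value on the radius is studied in [2, 14, 17, 18] through expansions for a fixed number of periods. The bound in [15, Theorem 5.1] covers Hölder losses and has order $\varepsilon^\alpha$, with a constant that grows exponentially in $T$. Theorem 4.2 is two-sided and uniform in $(T,\varepsilon)$. That Wasserstein ambiguity exposes a hedger to unhedgeable jumps was noted in the numerical study [6].

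Without ambiguity, the rate $T^{-1/2}$ for the $L^2$ error of Delta hedging is classical, see [9] and the survey [8]. Asymmetric convex risks are treated in [10]. Our result shows that the best $L^\alpha$ error has the smaller order $T^{-1/(2\alpha)}$. The criterion (3.1) resembles an $L^1$ version of the fractional smoothness norms in [8]. There such norms measure the regularity of a payoff, while here one serves as the objective.

It is well known that non-convex preferences reward gambling. We mention bold play [5], efficient hedging with concave loss functions [7], and the tail-risk seeking of S-shaped investors [1].

Our proofs use several known ideas:

- The proportional stakes in Definition 2.1 are an instance of stabilization by noise [12].
- Steering a martingale towards a point through geometrically shrinking time blocks appears in [11].
- Lemma 6.2 is a stopping argument in the tradition of [3].
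- The transport bound in Section 6.4 is from [13].

To our knowledge, the convex reduction, the matching rates and thresholds, and the radius-free optimality are new.

We do not identify the constants. The sharp rates are proved for additive Gaussian prices and large $T$, whereas the experiments of [15] use multiplicative returns, empirical kernels and $T=10$.

## 6. Proofs

Since $|x|^\alpha\le U(x)\le\mathfrak b|x|^\alpha$, we may take $U(x)=|x|^\alpha$. Constants $c,C$ may change from line to line. Put
$$\theta:=1-\alpha/2,\qquad g(y):=|y|+|y|^\theta .$$

### 6.1. Two auxiliary lemmas

The first lemma bounds the cost of a gamble.

**Lemma 6.1.** For each $K\ge1$ there is $\kappa_0=\kappa_0(\alpha,K)\in(0,1]$ such that, for each $\kappa\in(0,\kappa_0]$, there are $c_0\in(0,1]$ and $c,C>0$ with the following property.

Let $W_1,\dots,W_r$ be real-valued and adapted, and let each have conditional law within $1$-Wasserstein distance $\eta$ of a law in $\mathcal L_K$. Suppose that $1\le k\le\sqrt r$ and $\eta k\le c_0$. Let $y_0\in\mathbb R$ and
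$$y_{t+1}=y_t+\kappa(1\wedge|y_t|)\mathbf 1_{\{|y_t|<k\}}W_{t+1}.$$
Then
$$\mathbb E\big[|y_r|^\alpha;\,|y_r|\ge1\big]\le Ck^{\alpha-1}g(y_0),\tag{6.1}$$
$$\mathbb E|y_r|^\alpha\le Ck^{\alpha-1}g(y_0)+Ce^{-cr}.\tag{6.2}$$

*Proof. Step 1: one period.* Condition on the past, and write $y=y_t$ and $y'=y_{t+1}$. Suppose that $0<|y|<k$. Then $y'=y(1+hW)$, where $h=\kappa/(1\vee|y|)$ and $W=\operatorname{sgn}(y)W_{t+1}$.

For $\beta\in(0,1]$, the function $z\mapsto(|1+z|\vee\frac12)^\beta$ is Lipschitz and is bounded above by $1+\beta z-\frac12\beta(1-\beta)z^2+C|z|^3$. Hence
$$\mathbb E|1+hW|^\beta\le1-\tfrac{\beta(1-\beta)}{2K}h^2+C(h^3+h\eta).\tag{6.3}$$
Apply this with $\beta=1$ and $\beta=\theta$, and note that $hg(y)\le2\kappa(1\wedge|y|^\theta)$. For small $\kappa$ we obtain
$$\mathbb Eg(y')-g(y)\le-\tfrac{\theta(1-\theta)}{4K}h^2|y|^\theta+C\kappa\eta\,(1\wedge|y|^\theta).$$
Since $\eta\le c_0$, for small $c_0$ there is therefore $\gamma\in(0,1)$ such that
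$$\mathbb Eg(y')\le\gamma g(y),\qquad\mathbb E|y'|^\alpha\le\gamma|y|^\alpha\qquad\text{if }|y|<1.\tag{6.4}$$
The second bound uses (6.3) with $\beta=\alpha$.

Now let $1\le|y|<k$, and put $z:=\kappa W^-$. Then
$$(g(y)-g(y'))^+\ge(|y|-|y'|)^+\ge\min(z,2-z).$$
The last expression is $1$-Lipschitz in $z$ and is at least $z-z^2$. A real variable $Y$ with law in $\mathcal L_K$ has $\mathbb EY^2\le K$ and, by Cauchy–Schwarz, $\mathbb EY^\pm=\frac12\mathbb E|Y|\ge\frac12K^{-3}$. So the expectation of $\min(z,2-z)$ is at least $\kappa(\frac12K^{-3}-\kappa K-\eta)$. For small $\kappa$ and $c_0$ we conclude that
$$\mathbb Eg(y')\le g(y)+C\eta,\qquad\mathbb E\big[((g(y)-g(y'))^+)^2\big]\ge c\qquad\text{if }1\le|y|<k.\tag{6.5}$$
The constants $\gamma,c,C$ remain valid if $c_0$ is decreased.

*Step 2: a supermartingale.* Fix an integer $s\in[r/2,r]$ and a small $\lambda\in(0,1]$. For $t\le s$ and $x\ge0$ define
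$$b_t^\alpha:=1+\lambda k^\alpha(s-t)/r,\qquad\psi_t(x):=(x+b_t)^\alpha-b_t^\alpha .$$
Then $1\le b_t\le2^{1/\alpha}k$. Since $r\ge k^2$, we also have
$$\psi_{t+1}\le\psi_t+\lambda k^{\alpha-2},\qquad\psi_{t+1}\le(1+\lambda)^{1/\alpha}\psi_t.\tag{6.6}$$
The second inequality follows from $\psi_{t+1}'/\psi_t'\le b_t/b_{t+1}$.

Let $\sigma$ be the first time at which $|y_t|\ge k$. We claim that $\psi_{t\wedge\sigma}(g(y_{t\wedge\sigma}))$, $t\le s$, is a supermartingale. Write $x=g(y)$ and $x'=g(y')$.

If $|y|<1$, then $x\le2$, and so $x\psi_t'(x)\ge\psi_t(x)/3$. By Jensen's inequality, (6.4) and concavity,
$$\mathbb E\psi_t(x')\le\psi_t(\gamma x)\le\big(1-\tfrac{1-\gamma}3\big)\psi_t(x).$$

If $1\le|y|<k$, we use that $\psi_t$ is concave and $|\psi_t''|$ is decreasing, which gives
$$\psi_t(x')\le\psi_t(x)+\psi_t'(x)(x'-x)-\tfrac12|\psi_t''(x)|\,((x-x')^+)^2 .$$
Here $x+b_t\le Ck$. So (6.5) and $\eta k\le c_0$ give, for small $c_0$,
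$$\mathbb E\psi_t(x')-\psi_t(x)\le(x+b_t)^{\alpha-2}(C\eta k-c)\le-c'k^{\alpha-2}.$$
In both cases (6.6) proves the claim when $\lambda$ is small.

The initial value of the supermartingale is at most $b_0^{\alpha-1}g(y_0)\le Ck^{\alpha-1}g(y_0)$. On $\{|y_s|\ge1\}$ we have $b_{s\wedge\sigma}\le2^{1/\alpha}|y_s|$, so its terminal value there is at least $c|y_s|^\alpha$. Thus (6.1) holds with any such $s$ in place of $r$.

*Step 3: small values.* Put $a_t:=\mathbb E(1\wedge|y_t|)^\alpha$. By (6.4) and Step 2, for $r/2\le t<r$,
$$a_{t+1}\le\gamma a_t+\mathbb P(|y_t|\ge1)\le\gamma a_t+Ck^{\alpha-1}g(y_0).$$
Iterating this from $t=\lceil r/2\rceil$ and adding (6.1) gives (6.2). ∎

The second lemma shows that bounded positions cannot move the mean absolute error far into the tail.

**Lemma 6.2.** Let $(M_t)_{t=s}^T$ be adapted, let $B>0$, and suppose that $\mathbb E[\,|M_T-M_t|\mid\mathcal F_t]\le B/4$ for all $t\ge s$. Put $\varrho:=\sum_{t=s}^{T-1}\mathbb E(|M_{t+1}-M_t|-B)^+$. Then
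$$\mathbb E[M_T^+;M_s<B]+B\,\mathbb P(M_s\ge B)\le10\,\mathbb E[M_T^+\wedge B]+\varrho,\tag{6.7}$$
$$\mathbb E[|M_T|;|M_s|<B]+B\,\mathbb P(|M_s|\ge B)\le10\,\mathbb E[|M_T|\wedge B]+2\varrho.\tag{6.8}$$

*Proof.* Let $\sigma$ be the first $t\ge s$ with $M_t\ge B$. On $\{\sigma=t\}$, Markov's inequality gives $\mathbb P(M_T\ge B/2\mid\mathcal F_t)\ge1/2$. Hence $B\,\mathbb P(\sigma\le T)\le4\,\mathbb E[M_T^+\wedge B]$.

On $\{\sigma=t\}$ with $t>s$,
$$\mathbb E[M_T^+\mid\mathcal F_t]\le M_t+B/4\le\tfrac94B+(|M_t-M_{t-1}|-B)^+ .$$
On $\{\sigma=\infty\}$ we have $M_T<B$. So the left side of (6.7) is at most $\mathbb E[M_T^+\wedge B]+\frac94B\,\mathbb P(\sigma\le T)+\varrho$, which proves (6.7). Adding (6.7) for $M$ and for $-M$ gives (6.8). ∎

### 6.2. Proof of Theorem 3.1

Put $w_j:=\tau_j^{(\alpha-1)/2}$. Summing geometric series gives
$$\sum_jw_j\le C\delta^{\alpha-1},\qquad\sum_jw_j\,(|x|\wedge\sqrt{\tau_j})\le C|x|^\alpha.\tag{6.9}$$

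*First inequality.* Given a hedge $\mathbf a$, put $M_t:=d_0+\sum_{i<t}\Delta_i\cdot\omega_{i+1}-F_t$. Fix $\mathbb P\in\mathfrak P$. The conditional mean and second moment of $\omega_{t+1}$ are $O(\delta^2)$. Together with Assumption 3.0(ii), this gives
$$\mathbb E[\,|M_T-M_t|\mid\mathcal F_t]\le C_1\sqrt{1-t/T}.$$
Thus Lemma 6.2 applies with $s=t_j$ and $B=B_j:=4C_1\sqrt{\tau_j}$.

Conditionally on $\mathcal F_t$, the vector $\omega_{t+1}$ has the law of $\delta(Y+Y')$, where $\mathbb E|Y|^3\le K$ and $\mathbb E|Y'|^2\le K^2\delta^2$. Also $|M_{t+1}-M_t|\le C(\delta+|\omega_{t+1}|)$. The inequality $(a+b-B)^+\le4a^3/B^2+2b^2/B$, valid for $a,b\ge0$, now yields
$$\varrho\le Cn_j(\delta^3/\tau_j+\delta^4/\sqrt{\tau_j})\le C\delta .$$
Choose $H_j:=d_0-M_{t_j}\mathbf 1_{\{|M_{t_j}|\ge B_j\}}$, which does not depend on $\mathbb P$. By (6.8), the $j$-th expectation in (3.1) is at most
$$\mathbb E[|M_T|;|M_{t_j}|<B_j]+\tfrac14B_j\,\mathbb P(|M_{t_j}|\ge B_j)\le10\,\mathbb E[|X^{\mathbf a}|\wedge B_j]+C\delta .$$
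By (6.9), the weighted sum is at most $C(\mathbb E|X^{\mathbf a}|^\alpha+\delta^\alpha)$.

*Second inequality.* Given $(\Delta,H)$, put $X_j:=H_j+\sum_t\Delta_t\cdot\omega_{t+1}-F$. For bounded $T$ the assertion follows from $|X_0|^\alpha\le1+|X_0|$, so let $T$ be large.

Start with the hedge $(H_0,\Delta)$. In each block $j\ge1$, gamble on $H_{j-1}-H_j=X_{j-1}-X_j$, with $\kappa=\kappa_0\wedge(A'-A)$ and cap $k=\sqrt{r_j}\wedge(c_0/(K\delta))$. This cap is at least $1\vee c\sqrt{r_j}$. The resulting error is $X_{\bar J}+\sum_{j\ge1}G_j$.

Apply (6.2) conditionally on $\mathcal F_{t_j}$, with $\eta=K\delta$. Since $g(y)\le1+2|y|$, we get
$$\mathbb E|G_j|^\alpha\le Cw_j\big(\mathbb E|X_{j-1}|+\mathbb E|X_j|+\delta\big).$$
Moreover, $|X_{\bar J}|^\alpha\le\delta^\alpha+w_{\bar J}|X_{\bar J}|$ and $w_j\le3w_{j-1}$. Subadditivity of $|x|^\alpha$ and (6.9) complete the proof. ∎

### 6.3. Proofs of Section 4: upper bounds

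Put
$$m:=T\varepsilon,\qquad\eta:=\varepsilon/\delta=m\delta\le1,\qquad p:=2-\alpha,\qquad\ell:=\begin{cases}\delta+m,&q=1,\\ \delta+\eta,&q\ge2.\end{cases}$$
In both cases $\delta(1+m)\le\ell$.

Fix $\mathbb P\in\mathfrak P_\varepsilon$. Optimal couplings can be chosen measurably in their marginals [20, Corollary 5.22]. So on an extended space with filtration $(\mathcal G_t)$ we can write
$$\omega_t=\delta Z_t+\zeta_t,$$
where $Z_t$ is standard normal and independent of $\mathcal G_{t-1}$, and $\mathbb E[|\zeta_t|^q\mid\mathcal G_{t-1}]\le\varepsilon^q$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$. The distributional Laplacian $\nu$ of $\Phi$ is a non-zero positive measure. Put $\Gamma(v,\cdot):=\operatorname{tr}D^2u(v,\cdot)=\varphi_v*\nu$. Convexity and the Lipschitz property of $\Phi$ give
$$|\nabla u|\le L,\qquad\|D^2u\|_{\rm HS}\le\Gamma,\qquad0<\Gamma\le Cv^{-1/2},\qquad|\nabla\Gamma|\le C/v.\tag{6.10}$$

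**Lemma 6.3.** If $v\ge\delta^2\vee(1-t/T)$, then $\mathbb E\,\Gamma(v,S_t)\le C(1+m)\log(2+1/v)$.

*Proof.* Let $Y_i:=\Gamma(v+(t-i)\delta^2,S_i)$, so that $Y_0\le C$. By the heat semigroup property and (6.10),
$$\mathbb EY_{i+1}\le\mathbb EY_i+\frac{Cm\delta^2}{v+(t-i-1)\delta^2}.$$
Summing over $i<t$ proves the claim. ∎

**Lemma 6.4.** For $1\le j\le\bar J$,
$$\mathbb E|\xi_j|\le Cj^3\sqrt{\tau_j}\,\ell.\tag{6.11}$$
If $q\ge2$, then $|\xi_j|\le\xi_j'+\xi_j''$, where $\xi_j'\ge0$, $\xi_j''=C\tau_j^{-1/2}\sum_{t_{j-1}<t\le t_j}|\zeta_t|^2$, and
$$\mathbb E(\xi_j')^p\le Cj^3\sqrt{\tau_j}\,\ell^p,\qquad\mathbb E\xi_j''\le C\sqrt{\tau_j}\,\eta^2.\tag{6.12}$$
The same statements hold for $\xi_j^*$, $j\le J$.

*Proof.* Write $\tau=\tau_j$ and $s=t_{j-1}$. Sums run over $s\le t<t_j$ and have at most $2n_j$ terms. For these $t$, the number $v_t:=1-(t+1)/T$ lies in $[\tau,3\tau]$. We have $\xi_j=-\sum_te_t(\omega_{t+1})$, where
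$$e_t(w):=u_{t+1}(S_t+w)-u_t(S_t)-\nabla u_t(S_t)\cdot w .$$
Both $e_t(\delta Z)$ and $\nabla e_t(\delta Z)$ have mean zero in $Z$.

*Step 1: the Gaussian part.* Let $M:=\sum_te_t(\delta Z_{t+1})$, and let $\langle M\rangle$ be the sum of the conditional variances. Applying the Gaussian Poincaré inequality twice gives
$$\langle M\rangle\le\delta^4\sum_t\beta_t(S_t)^2,\qquad\beta_t(x):=\|\Gamma(v_t,x+\delta Z)\|_{L^2}.$$
By (6.10), $\beta_t$ is bounded by $C\tau^{-1/2}$ and is $C/\tau$-Lipschitz. In particular $\langle M\rangle\le C\delta^2$.

Let $\tilde S_t:=S_s+\delta(Z_{s+1}+\dots+Z_t)$. We use the Gaussian identity
$$\|\varphi_v(x+\sqrt wZ)\|_{L^2}=(1+2w/v)^{d/4}\varphi_{v+2w}(x)$$
with $v=v_t$ and $w=(t+1-s)\delta^2$. Here $\tau\le v\le v+2w\le5\tau$, so the right side is at most $C\varphi_{5\tau}(x)$. Minkowski's inequality for the integral against $\nu$ then gives
$$\mathbb E[\beta_t(\tilde S_t)^2\mid\mathcal G_s]\le C\,\Gamma(5\tau,S_s)^2 .$$
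By the Lipschitz property of $\beta_t$,
$$\langle M\rangle^{1/2}\le\delta^2\Big(\sum_t\beta_t(\tilde S_t)^2\Big)^{1/2}+C\delta^2\sqrt{n_j}\,\tau^{-1}\sum_t|\zeta_{t+1}| .$$
Since $\delta^2\sqrt{n_j}=\delta\sqrt\tau$, Lemma 6.3 yields
$$\mathbb E\langle M\rangle^{1/2}\le C\delta\sqrt\tau\,\big(\mathbb E\,\Gamma(5\tau,S_s)+m\big)\le Cj\sqrt\tau\,\ell .$$
We have $\mathbb E|M|\le C\,\mathbb E\langle M\rangle^{1/2}$ by the Burkholder–Gundy inequality for the conditional square function [3]. Also $\mathbb EM^2=\mathbb E\langle M\rangle\le C\delta\,\mathbb E\langle M\rangle^{1/2}$. Using $|M|^p\le\delta^{1-\alpha}|M|+\delta^{-\alpha}M^2$, we conclude that
$$\mathbb E|M|\le Cj\sqrt\tau\,\ell,\qquad\mathbb E|M|^p\le Cj\sqrt\tau\,\ell^p .$$

*Step 2: the perturbation.* By (6.10),
$$|\nabla e_t(w)|\le\min\{2L,\;C\tau^{-1/2}(\delta+|w|)\}.$$
The first bound gives $\mathbb E|\xi_j+M|\le4Lm\tau$, which settles the case $q=1$. For $q\ge2$, the second gives
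$$|\xi_j+M|\le C\tau^{-1/2}\delta\sum_t(1+|Z_{t+1}|)\,|\zeta_{t+1}|+\xi_j''.$$
Because $p<2$, Hölder's inequality gives $\|(1+|Z_t|)\zeta_t\|_{L^p}\le C\varepsilon$. So the first term on the right has $L^p$ norm at most $C\sqrt\tau\,\eta$. Let $\xi_j'$ be the sum of this term and $|M|$. Then (6.12) holds, and (6.11) follows as well.

*Step 3: the time value.* For large $T$ we have $J\asymp\log T$ and $\sqrt{\tau_J}\le CJ\delta$. Hence $0\le\vartheta\le CJ\delta$. Since $\varsigma\mapsto u(\varsigma^2,x)$ is convex,
$$\vartheta\le u(4\tau_J,S_{t_J})-u(\tau_J,S_{t_J})=\tfrac12\int_{\tau_J}^{4\tau_J}\Gamma(v,S_{t_J})\,dv .$$
By Lemma 6.3,
$$\mathbb E\vartheta\le CJ\tau_J(1+m).\tag{6.13}$$
Thus $\mathbb E\vartheta\le CJ^2\sqrt{\tau_J}\,\ell$ and $\mathbb E\vartheta^p\le CJ^3\sqrt{\tau_J}\,\ell^p$. This gives the statements for $\xi_J^*$. ∎

By construction,
$$X^{\mathbf a^*}=\sum_{j=1}^JG_j-D,\qquad D:=\Phi(S_T)-\Phi(S_{t_J})-\mathsf p\cdot(S_T-S_{t_J})\ge0.\tag{6.14}$$

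**Lemma 6.5.** We have $\mathbb ED^\alpha\le C\ell$.

*Proof.* As a function of $S_T$, the variable $D$ is $2L$-Lipschitz. Under Gaussian increments its conditional mean at time $t_J$ is $\vartheta$. So (6.13) gives
$$\mathbb ED\le\mathbb E\vartheta+2Lm\tau_J\le CJ^3\delta^2(1+m).$$
If $\alpha>1/2$, Jensen's inequality finishes the proof.

Otherwise $\Phi$ is a maximum of finitely many affine functions. Then $D=0$ unless the segment $[S_{t_J},S_T]$ meets one of finitely many hyperplanes $\{f=0\}$, with $f$ affine and $|\nabla f|=1$. For each hyperplane, this event has probability at most
$$\mathbb P\Big(\sum_{t>t_J}|\zeta_t|>\sqrt{\tau_J}\Big)+\mathbb P\big(|f(S_{t_J})|\le\sqrt{\tau_J}(1+|Z'|)\big)\le m\sqrt{\tau_J}+C\,\mathbb E\,e^{-f(S_{t_J})^2/(4\tau_J)},$$
where $Z'$ is a standard normal variable independent of $S_{t_J}$.

For the payoff $|f|$, the function $\Gamma(2\tau_J,\cdot)$ equals $(\pi_0\tau_J)^{-1/2}e^{-f^2/(4\tau_J)}$, where $\pi_0=3.14\ldots$ Applying Lemma 6.3 to this payoff gives
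$$\mathbb P(D\ne0)\le CJ\sqrt{\tau_J}(1+m)\le CJ^2\delta(1+m).$$
By Hölder's inequality,
$$\mathbb ED^\alpha\le\mathbb P(D\neq0)^{1-\alpha}(\mathbb ED)^\alpha\le CJ^3\delta^{1+\alpha}(1+m)\le C\ell.\qquad∎$$

*Proof of the upper bound in Theorem 4.2.* Suppose first that $q=1$ and $m>c_0$. Bounded positions and $d_0=\pi$ give $\mathbb E|X^{\mathbf a^*}|\le C(1+m)$, and Jensen's inequality finishes this case.

In all other cases $\ell\le C\mathcal R$. By (6.14) and Lemma 6.5, it suffices to prove
$$\mathbb E|G_j|^\alpha\le Cj^3\tau_j^{\alpha/4}\,\mathcal R\qquad(1\le j\le J).\tag{6.15}$$
Write $r=r_j$, $\tau=\tau_j$, $k=k_j$ and $y=\xi_j^*/\delta$. We count time from $t_j$ and put $W_t=\omega^1_{t_j+t}/\delta$.

Note that $\delta^\alpha r^{(\alpha-1)/2}\le C\delta\tau^{(\alpha-1)/2}$ and $r\ge\frac12\log^2T$. By (6.11) and Jensen's inequality,
$$\delta^\alpha\,\mathbb E\big[r^{(\alpha-1)/2}g(y)+e^{-cr}\big]\le Cj^3\tau^{(\alpha-1+\theta)/2}\ell=Cj^3\tau^{\alpha/4}\ell.\tag{6.16}$$
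If $q=1$, then $\eta k\le m\le c_0$, so (6.2) and (6.16) give (6.15).

Now let $q\ge2$. Put $\bar y:=1\vee|y|$, so that $k=\sqrt r/\bar y$, and define
$$\chi(y):=\min\{r^{(\alpha-1)/2}|y|^{p},|y|^\alpha\},\qquad\Xi:=\mathbf 1_{\{\eta k>c_0\}}(1\wedge\eta\bar y)\,(k+r^{1/4}+\eta\sqrt r)^\alpha .$$
We claim that
$$\mathbb E\big[|y_r|^\alpha\mid\mathcal G_{t_j}\big]\le C\big(r^{(\alpha-1)/2}g(y)+e^{-cr}+\chi(y)+\Xi\big).\tag{6.17}$$
In the three cases below, all expectations are conditional on $\mathcal G_{t_j}$.

*Case 1: $|y|\ge k$.* No gamble takes place. Here $|y|\ge1$ and $y^2\ge\sqrt r$, so $|y_r|^\alpha=\chi(y)$.

*Case 2: $|y|<k$ and $\eta k\le c_0$.* Then $k\ge1$, and (6.2) applies. If $|y|\le1$, then $k=\sqrt r$. If $|y|>1$, then $y^2<\sqrt r$ and $k^{\alpha-1}g(y)\le2\chi(y)$.

*Case 3: $|y|<k$ and $\eta k>c_0$.* Bound the maximum of the Gaussian parts by their fourth moments, and that of the perturbations by their second moments. For every stopping time $\sigma$ this gives
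$$\mathbb E\Big[\max_{\sigma<t\le r}|W_t|\,\Big|\,\mathcal G_{t_j+\sigma}\Big]\le(3r)^{1/4}+\eta\sqrt r.\tag{6.18}$$
If $\eta\bar y\ge c_0$, then (6.17) follows from $|y_r|\le k+\max_t|W_t|$.

Otherwise $k':=c_0/\eta$ lies in $(\bar y,k)$. Let $\sigma$ be the first time at which $|y_t|\ge k'$. The process stopped at $\sigma$ is a gamble with cap $k'$. So Lemma 6.1 gives
$$\mathbb P(\sigma\le r)\le C\eta\bar y,\qquad\mathbb E|y_{r\wedge\sigma}|^\alpha\le C\eta\bar y\,k^\alpha+Ce^{-cr}.$$
On $\{\sigma\le r\}$ we have $|y_r|\le|y_\sigma|+k+\max_{\sigma<t\le r}|W_t|$. Together with (6.18), this proves (6.17).

In view of (6.16), it remains to bound the terms $\chi$ and $\Xi$.

*Suppose that $\eta\le T^{-1/4}$.* Then $\mathcal R\asymp\delta^{\alpha-1}\ell^p$. The function $\chi$ is increasing in $|y|$, with $\chi(2y)\le4\chi(y)$ and $\chi(y)\le|y|$. So (6.12) gives
$$\delta^\alpha\mathbb E\chi(y)\le C\delta\tau^{(\alpha-1)/2}\,\mathbb E(\xi_j'/\delta)^p+C\delta^{\alpha-1}\mathbb E\xi_j''\le Cj^3\tau^{\alpha/2}\mathcal R .$$
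On $\{\eta k>c_0\}$ we have $r^{1/4}+\eta\sqrt r\le2T^{1/4}\le2/\eta\le Ck$. Hence $\Xi\le C\eta\,r^{\alpha/2}\bar y^{1-\alpha}$. Since $\mathbb E\bar y\le C\ell/\delta$ by (6.11),
$$\delta^\alpha\mathbb E\,\Xi\le C\tau^{\alpha/2}\eta\,(\ell/\delta)^{1-\alpha}\le C\tau^{\alpha/2}\mathcal R .$$

*Suppose that $\eta>T^{-1/4}$.* Then $\mathcal R=\eta^\alpha$ and $\ell\le2\eta$. By (6.11),
$$\delta^\alpha\mathbb E\chi(y)\le(\mathbb E|\xi_j^*|)^\alpha\le Cj^3\tau^{\alpha/2}\mathcal R .$$
Moreover, $(1\wedge\eta\bar y)k^\alpha\le(\eta\bar yk)^\alpha=(\eta\sqrt r)^\alpha$ and $\delta r^{1/4}\le\eta\tau^{1/4}$. Hence $\delta^\alpha\Xi\le C\tau^{\alpha/4}\mathcal R$.

This proves (6.15). ∎

### 6.4. Proofs of Section 4: lower bounds

Fix an arbitrary hedge and write $X=X^{\mathbf a}$. Since $\Gamma>0$, we have $\pi>\Phi(S_0)$.

**Lemma 6.6.** For large $T$ we have $\mathbb E_{\widehat{\mathbb P}}|X|\ge c\delta$. If $d_0\le\pi+K'\delta$, then also $\mathbb E_{\widehat{\mathbb P}}X^-\ge c_{K'}\delta$ for $T\ge T_{K'}$.

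*Proof.* Let $\Sigma:=(\sum_t|\omega_t|^2)^{1/2}$. By rotational invariance, $\Theta:=(S_T-S_0)/\Sigma$ is independent of $\Sigma$, and $\mathbb E|\Theta|^2=1$. The function $f(x):=\mathbb E\,\Phi(S_0+x\Theta)$ is therefore convex and $L$-Lipschitz.

Changing the sign of $\omega_{t+1}$ preserves $\widehat{\mathbb P}$, $\Sigma$ and $\Delta_t$. So the trading gains have conditional mean zero given $\Sigma$, and
$$\mathbb E[X\mid\Sigma]=d_0-f(\Sigma).$$
We have $\mathbb Ef(\Sigma)=\pi$ and $\mathbb E|\Sigma-\sqrt d|\le\sqrt2\,\delta$. Hence $|f(\sqrt d)-\pi|\le2L\delta$. Since $f(0)=\Phi(S_0)<\pi$, convexity shows that $f$ has slope at least some $c_1>0$ on $[\sqrt d,\infty)$ for large $T$.

By the central limit theorem, $V:=(\Sigma-\sqrt d)/\delta$ converges in law to $\mathcal N(0,\frac12)$. On at least one of the events $\{0\le V\le1\}$ and $\{V\ge2\}$ we have $|d_0-f(\Sigma)|\ge c_1\delta/2$. If $d_0\le\pi+K'\delta$, then $f(\Sigma)-d_0\ge\delta$ on $\{V\ge(K'+2L+1)/c_1\}$. Both assertions follow from the conditional Jensen inequality. ∎

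**Lemma 6.7.** Let $\Lambda\ge1$. Under $\mathbb Q$, let the increments $\omega_t=\delta Z_t+\zeta_t$ be i.i.d., where $\zeta_t$ is centred and independent of $Z_t$, with $|\zeta_t|\le\Lambda$ and $T\,\mathbb E|\zeta_t|^2\le\Lambda^2$. Then, with $B=C_2\Lambda$ for a suitable constant $C_2\ge1$,
$$\min\{\mathbb E_{\mathbb Q}|X|,B\}\le10\,\mathbb E_{\mathbb Q}[|X|\wedge B]+C\delta^2\le10B^{1-\alpha}\,\mathbb E_{\mathbb Q}|X|^\alpha+C\delta^2 .$$
The same holds with $X^-$ in place of $|X|$.

*Proof.* The increments of $M_t:=\mathbb E_{\mathbb Q}[X\mid\mathcal F_t]$ are centred, $2A$-Lipschitz functions of $\omega_{t+1}$. Their conditional variances are therefore at most $C\Lambda^2/T$, and $|M_{t+1}-M_t|\le C(\Lambda+\delta|Z_{t+1}|)$. For large $C_2$, Lemma 6.2 applies to $\pm M$ with $s=0$ and
$$\varrho\le CT\,\mathbb E(\delta|Z|-1)^+\le CT\delta^4=C\delta^2 .$$
Since $M_0$ is constant, (6.7) and (6.8) give the claims. ∎

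*Proof of the lower bound in Theorem 4.2.* Lemma 6.6 and Lemma 6.7, with $\mathbb Q=\widehat{\mathbb P}$ and $\Lambda=1$, give $\mathcal V_\varepsilon\ge c\delta$. It remains to treat $q=1$ with $m\ge\delta$, and $q\ge2$ with $m\ge1$.

*The case $q=1$, $m\ge\delta$.* Since $\Gamma(1,S_0)>0$, there is a unit vector $e$ along which $u(1,\cdot)$ has positive second derivative at $S_0$. By convexity, for all $\Lambda\ge1$,
$$\tfrac12\big(u(1,S_0+\Lambda e)+u(1,S_0-\Lambda e)\big)-\pi\ge c\Lambda .$$
Take $\Lambda=1\vee m$. Let $\zeta_t=\pm\Lambda e$ with probability $\varepsilon/(2\Lambda)$ each, and $\zeta_t=0$ otherwise. The resulting law $\mathbb Q$ belongs to $\mathfrak P_\varepsilon$ and satisfies the hypotheses of Lemma 6.7.

Given the number of jumps, the expected payoff is at least $\pi$, by Jensen's inequality. Exactly one jump occurs with probability at least $m/(3\Lambda)$. Therefore $\mathbb E_{\mathbb Q}\Phi(S_T)\ge\pi+cm$.

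Trading gains have mean zero under both $\mathbb Q$ and $\widehat{\mathbb P}$. So $\mathbb E|X|\ge cm/2$ under one of these two measures. For that measure and large $T$, Lemma 6.7 gives
$$\mathbb E|X|^\alpha\ge c\,m\Lambda^{\alpha-1}=c\min\{m,m^\alpha\}.$$

*The case $q\ge2$, $m\ge1$.* Let $\mathbb P^\varsigma$ be the law of i.i.d. increments with distribution $\mu_\varsigma:=\mathcal N(0,\varsigma^2\delta^2I_d)$. Put $\varsigma_1:=1+\eta/(2\|Z\|_{L^q})\le3/2$, so that $d_{W_q}(\mu_{\varsigma_1},\mu_1)\le\varepsilon/2$. By convexity,
$$u(\varsigma_1^2,S_0)-\pi\ge(\varsigma_1-1)(\pi-\Phi(S_0))=:2s,\qquad s\asymp\eta.\tag{6.19}$$
We can therefore choose $\varsigma\in\{1,\varsigma_1\}$ and a sign such that
$$M_t:=\pm\Big(d_0+\sum_{i<t}\Delta_i\cdot\omega_{i+1}-u\big(\varsigma^2(1-t/T),S_t\big)\Big)$$
satisfies $M_0\ge s$. We have $|M_T|=|X|$. For every history, $M_{t+1}-M_t$ is a $2A$-Lipschitz function of $\omega_{t+1}$ with $\mu_\varsigma$-mean zero.

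Put $B:=s\vee(9A/m)$, and define $\mathbb P$ by the Borel kernels
$$\mathbb P_t(d\omega_{t+1}):=z_t^{-1}\,e^{(M_{t+1}-M_t)/B}\,\mu_\varsigma(d\omega_{t+1}).$$
The normalizing constants satisfy $z_t\ge1$, by Jensen's inequality.

We use the following case of [13, Proposition 1.1]: if $\mu=\mathcal N(0,vI_d)$ and $\mu'=e^{-H}\mu$ is a probability measure with $H$ being $L'$-Lipschitz, then $d_{W_\infty}(\mu,\mu')\le L'v$. It gives
$$d_{W_\infty}(\mathbb P_t,\mu_\varsigma)\le2A\varsigma^2\delta^2/B\le\varepsilon/2 .$$
Hence $\mathbb P\in\mathfrak P_\varepsilon$.

Since $\mathbb E_{\mathbb P}[e^{-(M_{t+1}-M_t)/B}\mid\mathcal F_t]=1/z_t\le1$, we have $\mathbb E_{\mathbb P}e^{-M_T/B}\le e^{-s/B}$. Finally, $|x|^\alpha\ge B^\alpha(1-e^{-x/B})$ for all real $x$. Thus
$$\mathbb E_{\mathbb P}|X|^\alpha\ge B^\alpha(1-e^{-s/B})\ge\tfrac12sB^{\alpha-1}\ge c\min\{\eta^\alpha,\eta\,m^{1-\alpha}\}=c\,\mathcal R.\qquad∎$$

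*Proof of Proposition 4.4.* The error of the Delta hedge is $X=\sum_{j=1}^{\bar J}\xi_j+(N_T-N_{T-1})$, and $|N_T-N_{T-1}|\le C(\delta+|\omega_T|)$. By (6.11), $\mathbb E|X|\le C\ell$ for every measure in $\mathfrak P_\varepsilon$. Jensen's inequality gives the upper bound.

For the lower bounds we use Cauchy–Schwarz in the form
$$\mathbb E|X|^\alpha\ge(\mathbb E|X|)^2/\,\mathbb E|X|^p .$$
Under $\widehat{\mathbb P}$, Lemma 6.6 gives $\mathbb E|X|\ge c\delta$, and (6.12) with $\varepsilon=0$ gives $\|X\|_{L^p}\le C\delta$. Hence $\mathbb E|X|^\alpha\ge c\delta^\alpha$.

Now let $q\ge2$ and $\eta\ge\delta$, and work under $\mathbb P^{\varsigma_1}$. By (6.19), $\mathbb E|X|\ge c\eta$. Here $\zeta_t=(\varsigma_1-1)\delta Z_t$, so $\|\xi_j''\|_{L^p}\le C\sqrt{\tau_j}\,\eta^2$. With (6.12) this gives $\|X\|_{L^p}\le C\eta$. Hence $\mathbb E|X|^\alpha\ge c\eta^\alpha$. ∎

*Proof of Theorem 4.5.* Work under $\widehat{\mathbb P}$, and use Lemma 6.7 with $\Lambda=1$. For large $T$, the hypothesis gives $|d_0-\pi|\le\mathbb E|X|\le K'\delta$, with $K'$ depending on $K$. Lemma 6.6 then gives $\mathbb EX^-\ge c_{K'}\delta$.

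Applying Lemma 6.7 to $X^-$, we obtain $c'>0$ such that, for every $x>0$,
$$c'\delta\le\mathbb E[X^-\wedge B]\le x^{1-\alpha}K\delta+B\,\widehat{\mathbb P}(X\le-x).$$
Choosing $x^{1-\alpha}=c'/(2K)$ completes the proof. ∎
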